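\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ESD}{ESD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eur}{\mathrm{e}}
\newcommand{\Gs}{G^{\mathrm s}}
\newcommand{\Gm}{G^{\mathrm m}}
\newcommand{\Gl}{G^{\mathrm l}}

\title[Variance lower bounds for monitored products]
{Variance lower bounds for monitored products with independent isotropic directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

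\begin{abstract}
We consider products of $L$ corank-one projections of $\C^N$ whose kernels
are spanned by independent isotropic unit vectors with otherwise arbitrary
laws. For $L/N\to\tau>0$, we prove that the average squared singular value
has variance at least $(v(\tau)-o(1))N^{-2}$, where
$v(\tau)=\eur^{-2\tau}(2\tau^2-2\tau+1-\eur^{-2\tau})/4$. For $\tau\le1$
this constant is optimal. It is smaller than the constant for Haar
unitaries, and it is attained in prime dimensions by a free particle
monitored at random sites. For identically distributed vectors, Haar
unitaries minimize the variance at every size. We also determine the order
of this variance for every such product, and characterize those that obey
Beenakker's Erlang formula.
\end{abstract}
\maketitle

%-----------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------

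A monitored quantum system with $N$ channels alternates between unitary
evolution and a measurement that tests one channel. Suppose that step $n$
applies the unitary $S_n$ and then tests the unit vector $e_n$. The
amplitude that escapes detection for $L$ steps is governed by
\[
  B_L=(I-e_Le_L^\dagger)S_L\cdots(I-e_1e_1^\dagger)S_1 .
\]
The eigenvalues of $B_L^\dagger B_L$ are the transmission eigenvalues. Their
average is the survival probability of a maximally mixed input.

Lee \cite{Lee} treated a fixed channel $e_n=e$ and independent Haar matrices
$S_n$, unitary or orthogonal, with $L/N\to\tau$. He proved that the
distribution of the transmission eigenvalues converges in probability to the
free multiplicative Poisson law $\mu_\tau$ on $[0,1]$. Its moments are
\begin{equation}\label{eq:erlang}
  m_p(\tau)=\eur^{-p\tau}\sum_{k=0}^{p-1}\Bigl(1-\frac kp\Bigr)
  \frac{(p\tau)^k}{k!},
\end{equation}
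which confirms the Erlang formula conjectured by Beenakker \cite{Beenakker}.
Lee also showed that each empirical moment has bias $O(N^{-1})$ relative to
$m_p(L/N)$, and variance $O(N^{-2})$.

We ask how far a different choice of dynamics can improve these bounds. The
transmission eigenvalues depend only on the monitored directions
$u_n=(S_n\cdots S_1)^\dagger e_n$. We keep two properties of the Haar model:
the $u_n$ are independent, and they are isotropic, meaning that
$\E u_nu_n^\dagger=I/N$. These properties also hold for arbitrary
deterministic unitaries when the tested channels are chosen independently
and uniformly. In that setting the dynamics can be designed to suppress
fluctuations.

Our main result is that, throughout this class, the variance of the survival
probability is at least $(v(\tau)-o(1))N^{-2}$, where
\begin{equation}\label{eq:v}
  v(\tau)=\eur^{-2\tau}\int_0^\tau(\tau-s)(1-\eur^{-2s})\,ds
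  =\eur^{-2\tau}\Bigl(\frac{\tau^2}2-\frac\tau2+\frac{1-\eur^{-2\tau}}4\Bigr).
\end{equation}
Thus the order $N^{-2}$ cannot be improved. The constant for Haar unitaries,
which is $\tau^2\eur^{-2\tau}/2$, can be. For $\tau\le1$ and prime $N$, a
free particle on a ring of $N$ sites has the same limiting law $\mu_\tau$ and
attains $v(\tau)$. The ratio of the two constants is about $0.43$ at
$\tau=1$, and is asymptotic to $2\tau/3$ as $\tau\to0$. No such gain is
possible with identically distributed directions. We further show that one
parameter, the sum of the fourth moments of the overlaps $u_m^\dagger u_n$,
gives the exact order of this variance and decides whether the limiting law
is $\mu_\tau$.

The proof begins with an exact formula for the variance, which we expand in
diagrams made of four paths. Rare large overlaps can contribute to every
diagram at leading order. We separate them using spanning trees, and show
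that their total contribution is asymptotically nonnegative. The remaining
diagrams are doubled cycles. These are bounded below by an inequality for
triangular operators with nonnegative real part.

For products of a fixed number of invariant random matrices, the
fluctuations were computed by Gorin--Sun \cite{GorinSun} and Ahn \cite{Ahn}.
For matrices with independent entries, the variance of a linear statistic
contains a fourth-cumulant term \cite{LytovaPastur}, which suggests that
overlaps of constant modulus should be favorable. Doubled cycles occur in
such variance computations \cite{AndersonZeitouni}, and correspond to the
diffusons and cooperons of mesoscopic physics \cite{AkkermansMontambaux}. The
closest extremal result that we know is due to Haikin, Zamir and Gavish
\cite{HZG}. They show that equiangular tight frames minimize the expected
fourth spectral moment of a random subframe. Limit laws under weak
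assumptions on the vectors were obtained by Yaskov \cite{Yaskov} for sample
covariance matrices, and by Kunisky \cite{Kunisky} for subframes of
incoherent tight frames. These three works concern sums of rank-one
matrices. We know of no earlier variance lower bound for monitored products
that is uniform over the dynamics.

Section~\ref{sec:setup} contains the statements. Section~\ref{sec:exact}
derives the variance formula and treats identically distributed directions.
Section~\ref{sec:trees} develops the spanning-tree estimates and the upper
bounds. Section~\ref{sec:lower} proves the lower bounds and analyzes the free
particle.

%-----------------------------------------------------------------------
\section{Setup and main results}\label{sec:setup}
%-----------------------------------------------------------------------

Let $N\ge5$ and $L\ge2$. Let $u_1,\ldots,u_L$ be independent random unit
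vectors in $\C^N$, with laws $\sigma_1,\ldots,\sigma_L$, such that
$P_n=u_nu_n^\dagger$ has mean $I/N$. Put
\[
  \Pi_n=I-P_n,\qquad C_0=I,\qquad C_n=\Pi_nC_{n-1}\Pi_n .
\]
We call this an \emph{isotropic chain}. The laws $\sigma_n$ may depend on
$N$ in any way. For the directions $u_n=(S_n\cdots S_1)^\dagger e_n$ we have
$B_L=S_L\cdots S_1\Pi_L\cdots\Pi_1$, so $B_L^\dagger B_L$ and $C_L$ have the
same eigenvalues. There are two basic families of examples.

\emph{Random dynamics and a fixed channel.} Let the $S_n$ be independent Haar
elements of a compact subgroup of $U(N)$ that acts irreducibly. The products
$S_n\cdots S_1$ are again independent and Haar distributed. Hence the $u_n$
are independent, identically distributed and, by Schur's lemma, isotropic.
The group $U(N)$ gives the \emph{Haar chain}.

\emph{Fixed dynamics and a random channel.} Let the $S_n$ be deterministic,
and let the $e_n$ be independent, uniformly chosen coordinate vectors. The
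\emph{free-particle chain} is the following special case. Let $N$ be an odd
prime, index the coordinates by $\Z/N\Z$, and put
$\omega=\eur^{2\pi\mathrm i/N}$. Every $S_n$ equals the unitary $U$ that
multiplies the Fourier mode $(\omega^{kx})_x$ by $\omega^{k^2}$.

We write $\tr=N^{-1}\Tr$, and $\ESD$ for the empirical spectral distribution.
The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is
$\|\cdot\|_2$. Throughout,
\[
  t=\frac LN,\qquad q=1-\frac1N,\qquad \rho=1-\frac2N,\qquad
  \Theta=\sum_{1\le m<n\le L}\E|u_m^\dagger u_n|^4 .
\]
Isotropy says that $\E|x^\dagger u_n|^2=\|x\|^2/N$ for each fixed vector $x$.
In particular, $\Theta\ge\binom L2N^{-2}$. The Haar chain has
$\Theta=L(L-1)/(N(N+1))$.

\begin{theorem}[Variance lower bound]\label{thm:main}
Let $N\to\infty$ along any sequence, with $L/N\to\tau\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Every sequence of isotropic chains satisfies
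\[
  \liminf N^2\Var(\tr C_L)\ge v(\tau).
\]
\item[(b)] If $N$ runs through odd primes and $L\le N$, then the
free-particle chain satisfies $N^2\Var(\tr C_L)\to v(\tau)$. Thus the
constant in \textup{(a)} is optimal for every $\tau\le1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Identically distributed directions]\label{thm:iid}
Fix $N$ and $L$. Among isotropic chains with $\sigma_1=\cdots=\sigma_L$, the
Haar chain minimizes both $\Var(\tr C_L)$ and $\E\tr C_L^2$. As
$N\to\infty$ with $L/N\to\tau$, the Haar chain satisfies
$N^2\Var(\tr C_L)\to\tau^2\eur^{-2\tau}/2$.
\end{theorem}

\begin{theorem}[Order of the bias and the variance]\label{thm:order}
Fix $T\ge1$. There are constants $N_T$, $c_T>0$ and $\Lambda_{p,T}$ such that
every isotropic chain with $N\ge N_T$ and $1/T\le t\le T$ satisfies, for each
integer $p\ge1$,
\begin{equation}\label{eq:upper}
  \bigl|\E\tr C_L^p-m_p(t)\bigr|\le\Lambda_{p,T}\frac\Theta N,
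  \qquad
  \Var(\tr C_L^p)\le\Lambda_{p,T}\frac\Theta{N^2},
\end{equation}
and also
\begin{equation}\label{eq:lower}
  \max_{p=1,2}\bigl|\E\tr C_L^p-m_p(t)\bigr|\ge c_T\frac\Theta N,
  \qquad
  \Var(\tr C_L)\ge c_T\frac\Theta{N^2}.
\end{equation}
\end{theorem}

\begin{corollary}[Range of the Erlang formula]\label{cor:iff}
For a sequence of isotropic chains with $N\to\infty$ and
$L/N\to\tau\in(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\ESD(C_L)\to\mu_\tau$ weakly in probability.
\item[(ii)] $\E\tr C_L^2\to(1+\tau)\eur^{-2\tau}$.
\item[(iii)] $\Theta=o(N)$.
\end{enumerate}
Moreover, every moment has bias $O(N^{-1})$ relative to $m_p(t)$ and variance
$O(N^{-2})$ if and only if $\Theta=O(1)$.
\end{corollary}

For $L\le N$, the free-particle chain has the smallest possible value
$\Theta=\binom L2N^{-2}$. It therefore has the limiting law and the rates
proved in \cite{Lee} for Haar matrices. The only result of \cite{Lee} used in
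our proofs is that the Haar chain satisfies $\E\tr C_L^p\to m_p(\tau)$
whenever $L/N\to\tau$ \cite[Thms.~3 and~4]{Lee}. It is not needed for
Theorems~\ref{thm:main} and~\ref{thm:iid}.

%-----------------------------------------------------------------------
\section{Exact identities}\label{sec:exact}
%-----------------------------------------------------------------------

For $m<n$, define the amplitude
\[
  Z_{mn}=u_n^\dagger\Pi_{n-1}\cdots\Pi_{m+1}u_m .
\]

\begin{lemma}[Variance formula]\label{lem:exact}
Every isotropic chain satisfies $\E\Tr C_L=Nq^L$,
$\E|Z_{mn}|^2=q^{n-m-1}/N$, and
\begin{align}
  \Var(\Tr C_L)&=\sum_{m<n}\rho^{L-n+m-1}\Var\bigl(|Z_{mn}|^2\bigr),
  \label{eq:var}\\
  \E(\Tr C_L)^2-\E\Tr C_L^2&=N(N-1)\rho^L.\label{eq:purity}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be a bounded random Hermitian matrix independent of $u_j$. Put
$X'=\Pi_jX\Pi_j$ and $\phi=u_j^\dagger Xu_j$. Then
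\[
  \Tr X'=\Tr X-\phi,\qquad
  \Tr X'^2=\Tr X^2-2u_j^\dagger X^2u_j+\phi^2,\qquad
  \E[\phi\mid X]=\tr X .
\]
Thus one step multiplies $\E\Tr X$ by $q$, and multiplies
$\E[(\Tr X)^2-\Tr X^2]$ by $\rho$. This gives the two means and
\eqref{eq:purity}. Since $\Cov(\Tr X,\phi)=\Var(\Tr X)/N$, we also have
\begin{equation}\label{eq:step}
  \Var(\Tr X')=\rho\Var(\Tr X)+\Var(\phi).
\end{equation}
Iteration gives
$\Var(\Tr C_L)=\sum_n\rho^{L-n}\Var(u_n^\dagger C_{n-1}u_n)$. Next,
\[
  u_n^\dagger C_{n-1}u_n
  =\Tr(\Pi_1\cdots\Pi_{n-1}P_n\Pi_{n-1}\cdots\Pi_1).
\]
Start from $X=P_n$, whose trace is constant, and apply \eqref{eq:step} for
$j=n-1,\ldots,1$. This gives
$\Var(u_n^\dagger C_{n-1}u_n)=\sum_{m<n}\rho^{m-1}\Var(|Z_{mn}|^2)$, and
\eqref{eq:var} follows.
\end{proof}

Since $\E[Z_{mn}\mid u_m,u_n]=q^{n-m-1}u_n^\dagger u_m$, Jensen's inequality
and \eqref{eq:var} give
\begin{equation}\label{eq:crude}
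  \Var(\Tr C_L)\ge\rho^Lq^{4L}\,\Theta-\frac{t^2}2 .
\end{equation}
This is useful only for large $\Theta$. Section~\ref{sec:lower} treats
bounded $\Theta$.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $V$ be the symmetric subspace of $\C^N\otimes\C^N$, of dimension
$d=\binom{N+1}2$. For operators $X$ on $V$, put
$\mathcal T(X)=\E\,\Pi_1^{\otimes2}X\Pi_1^{\otimes2}$. With respect to the
Hilbert--Schmidt inner product, $\mathcal T$ is an average of orthogonal
projections, so it is positive semidefinite. The restriction of
$\Pi_1^{\otimes2}$ to $V$ has rank $\binom N2$. Jensen's inequality for the
spectral measure of $\mathcal T$ at $I_V/\sqrt d$ therefore gives
\[
  \tfrac12\E\bigl[(\Tr C_L)^2+\Tr C_L^2\bigr]
  =\langle I_V,\mathcal T^LI_V\rangle
  \ge d\Bigl(\frac{N-1}{N+1}\Bigr)^L .
\]
For the Haar chain, $\mathcal T(I_V)$ is a multiple of $I_V$ by Schur's
lemma, so equality holds. Together with \eqref{eq:purity} and
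$\E\Tr C_L=Nq^L$, this proves both minimality statements. It also shows that
the Haar value of $\Var(\Tr C_L)$ is
\[
  q^{2L}\left[\binom{N+1}2\Bigl(1+\frac1{N^2-1}\Bigr)^L
  +\binom N2\Bigl(1-\frac1{(N-1)^2}\Bigr)^L-N^2\right].
\]
Expand the two powers in the bracket. The terms of orders zero and one
cancel, those of order two tend to $\tau^2/2$, and the rest are $O(N^{-1})$.
\end{proof}

%-----------------------------------------------------------------------
\section{Spanning trees and upper bounds}\label{sec:trees}
%-----------------------------------------------------------------------

\subsection{Products of overlaps}

Let $\Gamma$ be a multigraph with $k\ge2$ vertices, which carry independent
isotropic unit vectors. For an edge $e=\{a,b\}$, put
$g_e=|u_a^\dagger u_b|\le1$. Let $\vartheta$ be an upper bound for
$\E g_e^4$ over all edges that are not loops. A \emph{function on $e$} is a
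bounded nonnegative function of the vectors at the ends of $e$.

We use the theorem of Tutte \cite{Tutte} and Nash-Williams
\cite{NashWilliams}. It states that a multigraph has two edge-disjoint
spanning trees if and only if, for every partition of its vertices into $s$
classes, at least $2(s-1)$ edges join different classes. In a
$4$-edge-connected graph there are at least $2s$ such edges when $s\ge2$.
Hence the two trees can be chosen to avoid any two prescribed edges.

\begin{lemma}[Tree estimates]\label{lem:tree}\leavevmode
\begin{enumerate}
\item[(a)] Let $T$ be a spanning tree, let $f\notin T$ be an edge that is not
a loop, and let $h$ be a function on $f$. Then
\[
  \E\,h^2\prod_{e\in T}g_e^2
  \le N^{2-k}\min\bigl\{\E h^2,\ (\vartheta\,\E h^4)^{1/2}\bigr\}.
\]
\item[(b)] Let $\Gamma$ be loopless and $4$-edge-connected, and let $f\ne f'$
be edges. Let each of $h,h'$ be a function on $f$ or on $f'$. Then
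\[
  \E\,hh'\prod_{e\ne f,f'}g_e
  \le N^{2-k}\bigl(\vartheta^2\,\E h^4\,\E h'^4\bigr)^{1/4}.
\]
In particular, $\E\prod_eg_e\le N^{2-k}\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $e'\in T$ on the cycle of $T+f$. The forest $T-e'$ has two components,
and each contains one end of $f$ and one end of $e'$. Put
$W=\prod_{e\in T-e'}g_e^2$. Integrating out a leaf gives a factor $1/N$.
Hence $\E\varphi W=N^{2-k}\E\varphi$ for every function $\varphi$ on $f$ or
on $e'$. The left side of (a) is $\E h^2g_{e'}^2W$. It is at most $\E h^2W$,
and also at most $(\E h^4W)^{1/2}(\E g_{e'}^4W)^{1/2}$. This proves (a).

For (b), take edge-disjoint spanning trees $T_1,T_2$ that avoid $f$ and $f'$.
The integrand is at most $(h\prod_{T_1}g_e)(h'\prod_{T_2}g_e)$. Apply
Cauchy--Schwarz and then (a) to each factor.
\end{proof}

For $A\subseteq\{1,\ldots,L\}$, let $\vartheta_A$ be the sum of
$\E|u_a^\dagger u_b|^4$ over $a<b$ in $A$. For $k\ge2$,
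\begin{equation}\label{eq:sum}
  \sum_{|A|=k}N^{2-k}\vartheta_A=\binom{L-2}{k-2}N^{2-k}\Theta
  \le\frac{t^{k-2}}{(k-2)!}\,\Theta .
\end{equation}

\subsection{Words in the projections}

For a word $w=i_1\cdots i_r$ in the letters $1,\ldots,L$, put
$P_w=P_{i_1}\cdots P_{i_r}$. The word is \emph{crossing} if it has a
subsequence $a,b,a,b$ with $a\ne b$. This property is invariant under cyclic
rotation.

\begin{lemma}[Expected words]\label{lem:word}
Let $w$ have set of letters $A$, with $|A|=k$. If $w$ is noncrossing, then
$\E P_w=N^{-k}I$. If $w$ is crossing, then
\begin{equation}\label{eq:word}
  |\E\Tr P_w|\le N^{2-k}\vartheta_A,
  \qquad
  \|\E P_w\|_2\le N^{1-k}\vartheta_A^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
A noncrossing word has a letter whose occurrences are consecutive.
Integrating out that letter deletes it and gives a factor $1/N$. The first
claim follows by induction.

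Call a nonempty block of consecutive positions \emph{isolated} if its letters
occur nowhere else in $w$. Call $w$ \emph{irreducible} if its only isolated
block is $w$ itself. Let $\Gamma_w$ be the multigraph on $A$ with the edges
$\{i_j,i_{j+1}\}$, $j<r$, and the \emph{closing edge} $\{i_r,i_1\}$. These
edges form a closed walk, so every cut contains a positive even number of
them. A cut with two edges splits the cyclic word into two arcs with no
common letter, and one of these arcs is a proper isolated block. Hence
$\Gamma_w$ is $4$-edge-connected if $w$ is irreducible and $k\ge2$.

\emph{Step 1. Inserted matrices.} We claim that for every word and all
deterministic $M_j$,
\begin{equation}\label{eq:inserted}
  \|\E P_{i_1}M_1P_{i_2}\cdots M_{r-1}P_{i_r}\|\le N^{-k}\prod_j\|M_j\| .
\end{equation}
We may assume $\|M_j\|=1$. If $w$ has a proper isolated block, replace the
corresponding product by its expectation and use induction on $k$, both for
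the block and for the remaining word. Otherwise choose edge-disjoint spanning
trees $T_1,T_2$ of $\Gamma_w$ that avoid the closing edge. They are empty if
$k=1$. Give the $j$-th edge the weight
$g'_e=|u_{i_j}^\dagger M_ju_{i_{j+1}}|\le1$. The matrix element of the
product between unit vectors $x$ and $y$ has modulus at most
\[
  \Bigl(|x^\dagger u_{i_1}|\prod_{T_1}g'_e\Bigr)
  \Bigl(|u_{i_r}^\dagger y|\prod_{T_2}g'_e\Bigr).
\]
Integrating out leaves shows that each factor has second moment at most
$N^{-k}$. This proves \eqref{eq:inserted}.

\emph{Step 2. Irreducible crossing words.} The trace bound is
Lemma~\ref{lem:tree}(b), applied after deleting loops. For the second bound,
choose an edge $f$ that is neither a loop nor the closing edge. Choose
edge-disjoint spanning trees $T_1,T_2$ that avoid $f$ and the closing edge.
For deterministic $M$,
\[
  |\Tr(P_wM)|\le\Bigl(|u_{i_r}^\dagger Mu_{i_1}|\prod_{T_1}g_e\Bigr)
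  \Bigl(g_f\prod_{T_2}g_e\Bigr).
\]
By Lemma~\ref{lem:tree}(a), the second factor has second moment at most
$N^{2-k}\vartheta_A$. The first has second moment at most
$N^{-k}\|M\|_2^2$. If $i_1\ne i_r$, this follows from
Lemma~\ref{lem:tree}(a) and
$\E|u_{i_r}^\dagger Mu_{i_1}|^2=\|M\|_2^2/N^2$. If $i_1=i_r$, integrate out
the other vertices and use $\E\|Mu_{i_1}\|^2=\|M\|_2^2/N$. Now apply
Cauchy--Schwarz and take the supremum over $\|M\|_2=1$.

\emph{Step 3. Reducible crossing words.} We use induction on $k$. Write
$w=w_1w_0w_2$, where $w_0$ is a proper isolated block, and let $k'$ be the
number of letters of $w_1w_2$. A letter of $w_0$ cannot cross a letter outside
$w_0$, so at least one of $w_0$ and $w_1w_2$ is crossing. We have
\[
  \E\Tr P_w=\Tr\bigl(\E P_{w_0}\,\E P_{w_2w_1}\bigr).
\]
If one of these two words is noncrossing, use the first claim for it and the
trace bound for the other. If both are crossing, multiply their
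Hilbert--Schmidt bounds. In either case we obtain the trace bound for $w$.

If $w_0$ is noncrossing, then $\E P_w=N^{k'-k}\E P_{w_1w_2}$, which gives the
Hilbert--Schmidt bound. Otherwise write $\E P_w=\Psi(\E P_{w_0})$, where
$\Psi(M)=\E P_{w_1}MP_{w_2}$. By \eqref{eq:inserted}, both $\Psi$ and its
Hilbert--Schmidt adjoint $\Psi^*$ have norm at most $N^{-k'}$ with respect to
the operator norm. Hence $\Psi^*\Psi$ has spectral radius at most $N^{-2k'}$,
and $\|\Psi(M)\|_2\le N^{-k'}\|M\|_2$. The bound for $w_0$ now gives the bound
for $w$.
\end{proof}

\begin{lemma}[Covariances]\label{lem:cov}
Let two nonempty words $w,w'$ together use the set of letters $A$, with
$|A|=k$. Then
\[
  \bigl|\E[\Tr P_w\Tr P_{w'}]-\E\Tr P_w\,\E\Tr P_{w'}\bigr|
  \le2N^{2-k}\vartheta_A .
\]
\end{lemma}

\begin{proof}
Let $s$ be the number of shared letters. If $s=0$, the left side vanishes.
Otherwise rotate both words to begin with the same letter. Its projection has
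rank one, so $\Tr P_w\Tr P_{w'}=\Tr P_{ww'}$.

If $s=1$ and both words are noncrossing, then $ww'$ is noncrossing, and both
terms equal $N^{1-k}$. In all other cases $ww'$ is crossing, so the first term
has modulus at most $N^{2-k}\vartheta_A$. If $s=1$, one of the words is
crossing, and Lemma~\ref{lem:word} and \eqref{eq:inserted} bound the second
term by the same quantity. If $s\ge2$, then \eqref{eq:inserted} bounds it by
$N^{2-k-s}\le N^{-k}$, and $\vartheta_A\ge N^{-2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds \eqref{eq:upper}]
Write $C_L=\Pi_L\cdots\Pi_1\Pi_1\cdots\Pi_L$ and expand every factor in
$\Tr C_L^p$. Put $b=4^p$. Each set $A$ of size $k$ is the set of letters of
$(b-1)^k$ signed words. The signed number $c_{p,k}$ of noncrossing words among
them depends only on $p$ and $k$, and $|c_{p,k}|\le b^k$.
Lemma~\ref{lem:word} and \eqref{eq:sum} give
\[
  \Bigl|\E\Tr C_L^p-\sum_{k\ge0}c_{p,k}\binom LkN^{1-k}\Bigr|
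  \le b^2\eur^{bt}\Theta .
\]
Let $F_p(t)=\sum_{k\ge0}c_{p,k}t^k/k!$. Since
$0\le t^k/k!-\binom LkN^{-k}\le\frac{k(k-1)}{2L}\,t^k/k!$, we obtain
\[
  |\E\tr C_L^p-F_p(t)|\le b^2\eur^{bt}\,\frac{\Theta+t/2}N .
\]
Applying this to the Haar chain and comparing with \cite{Lee} shows that
$F_p=m_p$. Since $\Theta\ge t^2/4$, the bias bound follows.

At most $b^{2k}$ pairs of words in the expansion together use a given set of
$k$ letters. Lemma~\ref{lem:cov} and \eqref{eq:sum} therefore give
$\Var(\Tr C_L^p)\le2b^4\eur^{b^2t}\Theta$.
\end{proof}

%-----------------------------------------------------------------------
\section{The variance lower bound}\label{sec:lower}
%-----------------------------------------------------------------------

We now prove Theorem~\ref{thm:main}. By \eqref{eq:crude},
$\Var(\Tr C_L)\to\infty$ along any subsequence on which $\Theta\to\infty$.
Until the end of that proof, we may therefore assume that $t\to\tau$ and that
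$\Theta$ is bounded.

\subsection{The four-path expansion}

A \emph{diagram} consists of a set $A$ of $k\ge2$ times, with minimum $m$ and
maximum $n$, and a label $\alpha_b\subseteq\{1,2,3,4\}$ with $|\alpha_b|\ge2$
for each $b\in A\setminus\{m,n\}$. For $i=1,\ldots,4$, path $i$ runs from $m$
to $n$ through the times whose labels contain $i$, in increasing order. The
four paths form a loopless multigraph on $A$ with $4+\sum_b|\alpha_b|\ge2k$
edges.

This graph is $4$-edge-connected. A cut that separates $m$ from $n$ meets all
four paths. Any other cut separates some vertex from both $m$ and $n$, and
each of the paths through that vertex crosses the cut at least twice.

Put $G(x,y)=x^\dagger y$, and let $H$ be any measurable function of two unit
vectors with $|H|\le|G|$. To an edge from $a$ to $b>a$, assign $H(u_b,u_a)$ on
paths $1$ and $2$, and its complex conjugate on paths $3$ and $4$. The
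\emph{value} of the diagram is the expected product of these factors,
multiplied by $\prod_b(-1)^{|\alpha_b|}$. Define
\[
  \Phi(H)=\sum_{\text{diagrams}}\eur^{-2(n-m)/N}\cdot(\text{value}).
\]
There are eleven possible labels. By Lemma~\ref{lem:tree}(b) and
\eqref{eq:sum}, the diagrams with $k$ times have total absolute value at most
\begin{equation}\label{eq:dominate}
  \frac{(11t)^{k-2}}{(k-2)!}\,\Theta .
\end{equation}
This bound also holds with absolute values inside the expectations. To show
that a family of terms is $o(1)$, it therefore suffices to treat one
\emph{shape} at a time, that is, to fix $k$ and the sequence of labels and sum
over $A$.

\begin{lemma}[Diagram expansion]\label{lem:expansion}
We have $\Var(\Tr C_L)=\eur^{-2\tau}\bigl(\Phi(G)-\tau^2/2\bigr)+o(1)$.
\end{lemma}

\begin{proof}
Expand every $\Pi_j$ in $Z_{mn}Z_{mn}\overline{Z_{mn}}\,\overline{Z_{mn}}$.
For each $j$, the term $-P_j$ is chosen in some subset of the four factors.
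If this subset is a singleton, averaging replaces $-P_j$ by $-I/N$. Thus the
empty subset and the four singletons combine into a factor $1-4/N$. It
follows that $\E|Z_{mn}|^4$ is the sum of the values of the diagrams with ends
$m,n$, weighted by $(1-4/N)^{n-m+1-k}$. For fixed $k$,
\[
  \rho^{L-n+m-1}(1-4/N)^{n-m+1-k}=\eur^{-2\tau}\eur^{-2(n-m)/N}+o(1)
\]
uniformly in $m$ and $n$, and the left side always lies in $[0,1]$. Also,
\[
  \sum_{m<n}\rho^{L-n+m-1}\bigl(\E|Z_{mn}|^2\bigr)^2
  =\frac1{N^2}\sum_{m<n}\rho^{L-n+m-1}q^{2(n-m-1)}
  \longrightarrow\eur^{-2\tau}\frac{\tau^2}2 .
\]
Now use \eqref{eq:var} and \eqref{eq:dominate}.
\end{proof}

We will also meet \emph{split diagrams}. In these, at least one time $b$ with
label $\{1,2,3,4\}$ is replaced by two vertices. They carry independent copies
of $u_b$, and each lies on two of the four paths. The graph is
$4$-edge-connected by the same argument as before. It has at least $k+1$
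vertices, and each edge joins two different times. Its value is therefore at
most $N^{1-k}\vartheta_A$ in modulus. There are three ways to split a time, so
all split diagrams together have absolute value at most
\begin{equation}\label{eq:split}
  \eur^{14t}\,\Theta/N=o(1).
\end{equation}

\begin{lemma}[Positivity]\label{lem:positive}
If $|H|\le|G|$, then $\Phi(H)$ is real and $\Phi(H)\ge-\eur^{14t}\Theta/N$.
\end{lemma}

\begin{proof}
Exchanging paths $1,2$ with paths $3,4$ conjugates each value, so $\Phi(H)$ is
real. Let $\eta_j$ be a Poisson point process of intensity $\sigma_j$, minus
$\sigma_j$. Take the $\eta_j$ independent of each other and of the $u_n$. For
bounded functions $\varphi_i$, we have $\E\eta_j(\varphi_1)=0$, and
\[
  \E\prod_{i=1}^r\eta_j(\varphi_i)=\int\prod_{i=1}^r\varphi_i\,d\sigma_j
  \qquad(r=2,3).
\]
For $r=4$, the right side has three additional terms, namely
$\int\varphi_1\varphi_2\,d\sigma_j\int\varphi_3\varphi_4\,d\sigma_j$ and the
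two other pairings. Define
\[
  Y_{mn}=\sum_{r\ge0}(-1)^r\sum_{m<j_1<\cdots<j_r<n}
  \int H(u_n,x_r)H(x_r,x_{r-1})\cdots H(x_1,u_m)\prod_{i=1}^r\eta_{j_i}(dx_i),
\]
where the term $r=0$ is $H(u_n,u_m)$. Expand $\E|Y_{mn}|^4$ and apply the
moment formulas at each time. The result is the sum of the values of all
diagrams and all split diagrams with ends $m,n$. Since
$\sum_{m<n}\eur^{-2(n-m)/N}\E|Y_{mn}|^4\ge0$, the claim follows from
\eqref{eq:split}.
\end{proof}

\subsection{Separation of large overlaps}

Choose $R=R_N$ with $\log\log N\le R\le\log N$ such that
\begin{equation}\label{eq:gap}
  \Theta':=\sum_{m<n}\E\Bigl[|u_m^\dagger u_n|^4\,
  \mathbf 1\bigl\{R<\sqrt N|u_m^\dagger u_n|\le R^3\bigr\}\Bigr]
  \longrightarrow0 .
\end{equation}
This is possible because $\Theta$ is bounded, while the number of disjoint
intervals $(R,R^3]$ with $R$ in this range tends to infinity. Write
$G=\Gs+\Gm+\Gl$, where the small, medium and large parts are supported where
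$\sqrt N|G|$ lies in $[0,R]$, $(R,R^3]$ and $(R^3,\infty)$, respectively.

Let $\mathcal H=\bigoplus_{n=1}^LL^2(\sigma_n)$. We view it as an $L^2$ space
on pairs $(n,x)$, for a measure of total mass $L$. An operator on $\mathcal H$
is \emph{triangular} if its $(n,m)$ block vanishes for $n\le m$. For such an
operator $X$, put
\[
  \widetilde X=X+X^2+\cdots=(I-X)^{-1}-I .
\]
Define triangular integral operators $K$, $D$ and $J$ by the following
kernels at $((n,x),(m,y))$, for $n>m$:
\[
  K=\eur^{-(n-m)/N}\Gs(x,y)^2,\qquad
  D=\eur^{-(n-m)/N}|\Gs(x,y)|^2,\qquad
  J=\frac{\eur^{-(n-m)/N}}N .
\]
Their Hilbert--Schmidt norms are at most $\Theta^{1/2}$, and
$\|K\|_2=\|D\|_2$. By isotropy and the Schur test,
\begin{equation}\label{eq:schur}
  \|K\|,\ \|D\|,\ \|J\|\le\frac1N\sum_{j=1}^{L-1}\eur^{-j/N}\le1-\eur^{-t}.
\end{equation}

\begin{lemma}[Reduction to doubled cycles]\label{lem:rings}
We have
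\[
  \Phi(G)=\|\widetilde K\|_2^2+2\|\widetilde D\|_2^2-2\|D\|_2^2
  +\Phi(\Gl)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Mixed terms.} Fix a shape and substitute $G=\Gs+\Gm+\Gl$ on
every edge. Consider a term with a medium edge $f$. Apply
Lemma~\ref{lem:tree}(b) with $h=|\Gm|$ on $f$, and $h'=g_{f'}$ for any other
edge $f'$. By H\"older's inequality and the count in \eqref{eq:sum}, the sum
over $A$ is $O(\Theta^{3/4}\Theta'^{1/4})=o(1)$.

Next consider a term with a small edge $f$ and a large edge $f'$. On its
support, $g_f\le R^{-2}g_{f'}$. Lemma~\ref{lem:tree}(b) with $h=h'=g_{f'}$
bounds the sum over $A$ by $O(R^{-2}\Theta)=o(1)$. Only the terms with all
edges small or all edges large remain. Hence
\[
  \Phi(G)=\Phi(\Gs)+\Phi(\Gl)+o(1).
\]

\emph{Step 2. Negligible shapes in $\Phi(\Gs)$.} A shape with $r>2k$ edges
contributes at most $L^k(R/\sqrt N)^r=o(1)$. We may therefore assume that all
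labels have size two. Call such a diagram a \emph{ring} if all its labels
belong to one pair $\{\alpha,\alpha^c\}$ of complementary sets.

Suppose that the shape is not a ring. Let $\alpha$ be its first label, and let
$b$ be the first time whose label is neither $\alpha$ nor $\alpha^c$. One path
through $b$ belongs to $\alpha$, and it arrives from a time $a$ with label
$\alpha$. The other belongs to $\alpha^c$ and does not visit $a$. Thus exactly
one edge joins $a$ to $b$.

By Step 1, we may replace $\Gs$ by $G$ on this edge, with total error $o(1)$.
Fix all vectors except $u_a$ and $u_b$. The product over the other edges then
has the form $\varphi(u_a)\psi(u_b)$, with
$\sup|\varphi|\sup|\psi|\le(R/\sqrt N)^{2k-1}$. Isotropy gives
$\|\E\varphi(u_a)u_a\|\le N^{-1/2}\sup|\varphi|$, and likewise at $b$. Hence
\[
  \bigl|\E\,u_b^\dagger u_a\,\varphi(u_a)\psi(u_b)\bigr|
  \le N^{-1}(R/\sqrt N)^{2k-1},
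\]
and the same holds with $u_b^\dagger u_a$ conjugated. The sum over $A$ is
$O(R^{2k-1}N^{-1/2})=o(1)$.

\emph{Step 3. The rings.} The kernel of $\widetilde K$ is a sum over
increasing sequences of intermediate times. So $\|\widetilde K\|_2^2$ is a sum
over ordered pairs of such sequences with common ends $m,n$, with weight
$\eur^{-2(n-m)/N}$. The pairs with no common intermediate time are exactly the
rings for the pairing $\{1,2\},\{3,4\}$. The other pairs are split diagrams,
which are negligible by \eqref{eq:split}. In the same way, the rings for each
of the other two pairings sum to $\|\widetilde D\|_2^2+o(1)$. The diagrams
with $k=2$ have now been counted three times, and their sum is $\|D\|_2^2$.
\end{proof}

\subsection{An inequality for triangular operators}

\begin{lemma}[Triangular resolvents]\label{lem:triangular}
Let $X$ be a triangular Hilbert--Schmidt operator with $\|X\|\le1$. If
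$X+X^\dagger\ge-\varepsilon I$ for some $\varepsilon\ge0$, then
\[
  \|\widetilde X\|_2^2\ge(1-2\varepsilon)\|X\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $S=X+X^\dagger$, $Y=\widetilde X-X$ and $a=2\re\Tr(X^\dagger X^2)$. Then
$Y=X^2+XY$. Since $Y$ is triangular, $\|Y+Y^\dagger\|_2=\sqrt2\,\|Y\|_2$.
Therefore
\begin{equation}\label{eq:tri}
  \|\widetilde X\|_2^2-\|X\|_2^2
  =a+\Tr\bigl(X^\dagger X(Y+Y^\dagger)\bigr)+\|Y\|_2^2
  \ge a-\tfrac12\|X^\dagger X\|_2^2 .
\end{equation}
Cyclicity of the trace and $\Tr X^4=0$ give
\[
  \|X^\dagger X\|_2^2=\Tr\bigl(SX(X^\dagger-X)X\bigr),
  \qquad
  \Tr(X^\dagger SX)=\Tr(XSX^\dagger)=a .
\]
Write $S=W^2-\varepsilon I$ with $W\ge0$. Then
$\|WX\|_2^2=\|XW\|_2^2=a+\varepsilon\|X\|_2^2$. As $\|X^\dagger-X\|\le2$, we
obtain
\[
  \|X^\dagger X\|_2^2\le2\|WX\|_2\|XW\|_2+2\varepsilon\|X\|_2^2
  =2a+4\varepsilon\|X\|_2^2 .
\]
Substitute this into \eqref{eq:tri}.
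\end{proof}

Truncation can destroy positive definiteness of a kernel. The gap
\eqref{eq:gap} ensures that here the loss is negligible.

\begin{lemma}[Real parts]\label{lem:real}
There are numbers $\varepsilon_N\to0$ such that
$K+K^\dagger\ge-\varepsilon_NI$ and $D+D^\dagger\ge-\varepsilon_NI$.
\end{lemma}

\begin{proof}
The kernel $\eur^{-|n-m|/N}(x^\dagger y)^2$ is positive semidefinite by the
Schur product theorem. Its diagonal blocks have norm at most $1/N$, by the
Schur test. Delete these blocks, and split what remains according to whether
the overlap is small, medium or large. This gives self-adjoint operators with
\[
  S+S'+S''\ge-N^{-1}I,\qquad S=K+K^\dagger,\qquad\|S'\|_2^2\le2\Theta'.
\]
Since $|\Gl|^2\le NR^{-6}|G|^4$, the kernel of $S''$ has $L^1$ norm at most
$2N\Theta R^{-6}$.

The operator $S$ is compact. Suppose that $S\varphi=-\varepsilon\varphi$, where
$\varepsilon>0$ and $\varphi$ is a unit vector. The kernel of $S$ is bounded
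by $R^2/N$, so $\sup|\varphi|\le R^2\sqrt L/(\varepsilon N)$. Hence
$|\langle\varphi,S''\varphi\rangle|\le2t\Theta/(\varepsilon R)^2$, and
\[
  \varepsilon\le\frac1N+\sqrt{2\Theta'}+\frac{2t\Theta}{\varepsilon^2R^2}.
\]
Since $R\to\infty$ and $\Theta'\to0$, the largest such $\varepsilon$ tends to
zero. The proof for $D$ is the same, with $|x^\dagger y|^2$ in place of
$(x^\dagger y)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1. Remove $K$ and the large overlaps.} By \eqref{eq:schur} and
Lemmas~\ref{lem:triangular} and~\ref{lem:real},
\[
  \|\widetilde K\|_2^2\ge\|K\|_2^2-o(1)=\|D\|_2^2-o(1).
\]
Lemma~\ref{lem:rings}, together with Lemma~\ref{lem:positive} for $H=\Gl$,
then gives
\begin{equation}\label{eq:afterK}
  \Phi(G)\ge2\|\widetilde D\|_2^2-\|D\|_2^2-o(1).
\end{equation}

\emph{Step 2. Extract the part forced by isotropy.} Let $Q$ be the orthogonal
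projection of $\mathcal H$ onto the functions that depend only on time. For
$n>m$, the kernel of $J-DQ$ at $((n,x),(m,y))$ is
\[
  \eur^{-(n-m)/N}\,\E\Bigl[|x^\dagger u_m|^2\,
  \mathbf 1\bigl\{\sqrt N|x^\dagger u_m|>R\bigr\}\Bigr].
\]
It lies in $[0,1/N]$, and its integral is at most $N\Theta/R^2$. Thus
$\|J-DQ\|_2^2\le\Theta/R^2$. The same bound holds for $J-QD$. Put
$D_0=(I-Q)D(I-Q)$. Since $J=QJQ$, we conclude that $\|D-J-D_0\|_2\to0$.

The operators $J$ and $D_0$ act on complementary subspaces, and both have norm
at most $1-\eur^{-t}$. The resolvent identity and \eqref{eq:schur} give
$\|\widetilde D-\widetilde J-\widetilde D_0\|_2\to0$. Consequently,
\[
  \|D\|_2^2=\|J\|_2^2+\|D_0\|_2^2+o(1),
  \qquad
  \|\widetilde D\|_2^2=\|\widetilde J\|_2^2+\|\widetilde D_0\|_2^2+o(1).
\]
As $Q$ is block diagonal, $D_0$ is triangular. Lemma~\ref{lem:real} gives
$D_0+D_0^\dagger\ge-\varepsilon_NI$. By Lemma~\ref{lem:triangular},
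$\|\widetilde D_0\|_2^2\ge\|D_0\|_2^2-o(1)$. Thus \eqref{eq:afterK} implies
\begin{equation}\label{eq:afterD}
  \Phi(G)\ge2\|\widetilde J\|_2^2-\|J\|_2^2-o(1).
\end{equation}

\emph{Step 3. Evaluate the constant.} For $n>m$, the kernel of $\widetilde J$
is
\[
  \frac1N\,\eur^{-(n-m)/N}\Bigl(1+\frac1N\Bigr)^{n-m-1}=\frac{1+o(1)}N ,
\]
uniformly in $m$ and $n$. Hence
\[
  \|\widetilde J\|_2^2\to\frac{\tau^2}2,
  \qquad
  \|J\|_2^2\to\int_0^\tau(\tau-s)\eur^{-2s}\,ds .
\]
Lemma~\ref{lem:expansion} and \eqref{eq:afterD} now give
$\liminf\Var(\Tr C_L)\ge v(\tau)$.
\end{proof}

\subsection{The free particle}

For $L\le N$, the bases tested by the free-particle chain at different times
are mutually unbiased. This is the quadratic-phase construction of Ivanovi\'c
\cite{Ivanovic} and Wootters--Fields \cite{WoottersFields}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $1\le j<N$, completing the square in a Gauss sum gives
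\[
  (U^j)_{xy}=\frac1N\sum_{k\in\Z/N\Z}\omega^{jk^2+k(x-y)}
  =\frac{\gamma_j}{\sqrt N}\,\omega^{-(x-y)^2/(4j)},
  \qquad|\gamma_j|=1,
\]
where the division in the exponent is modulo $N$. The overlap
$u_n^\dagger u_m$ is a uniformly chosen entry of $U^{n-m}$. Since $L\le N$,
all overlaps have modulus $N^{-1/2}$. Thus $\Theta=\binom L2N^{-2}$ is
bounded, $\Phi(\Gl)=0$, and $D=J$ for large $N$.

The matrix $(\omega^{-(x-y)^2/(2j)})_{x,y}$ has orthogonal rows, so its norm
is $\sqrt N$. Each $\sigma_n$ gives mass $1/N$ to each of its atoms. Hence
every block of $K$ has norm at most $N^{-3/2}$, and $\|K\|\le LN^{-3/2}\to0$.
It follows that $\|\widetilde K-K\|_2\to0$. Since $\|K\|_2=\|J\|_2$,
Lemma~\ref{lem:rings} gives
\[
  \Phi(G)=2\|\widetilde J\|_2^2-\|J\|_2^2+o(1).
\]
Step 3 of the preceding proof now gives $\Var(\Tr C_L)\to v(\tau)$.
\end{proof}

\subsection{Consequences for the Erlang formula}

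\begin{proof}[Proof of the lower bounds \eqref{eq:lower}]
All constants below are positive and depend only on $T$, and $N$ is large. By
Theorem~\ref{thm:main}(a) and compactness of $[1/T,T]$, we have
$\Var(\Tr C_L)\ge c_1$ for every isotropic chain. By \eqref{eq:crude},
$\Var(\Tr C_L)\ge c_2\Theta-c_3$. Together these give
$c_2\Theta\le(1+c_3/c_1)\Var(\Tr C_L)$.

Put $\beta_p=\E\Tr C_L^p-Nm_p(t)$. Since $\log q\le-N^{-1}-N^{-2}/2$,
\[
  -\beta_1\ge N\eur^{-t}\bigl(1-\eur^{-t/(2N)}\bigr)\ge c_4 .
\]
Since $q^2=\rho+N^{-2}$,
\[
  N^2q^{2L}-N(N-1)\rho^L=N\rho^L+L\rho^{L-1}+O_T(1)=Nm_2(t)+O_T(1).
\]
Thus \eqref{eq:purity} gives $\beta_2=\Var(\Tr C_L)+O_T(1)\ge c_2\Theta-c_5$.
Therefore $c_2\Theta\le|\beta_2|+(c_5/c_4)|\beta_1|$. This completes the proof
of Theorem~\ref{thm:order}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
All the measures are supported on $[0,1]$, so (i) implies (ii). Since
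$\E\tr C_L=q^L\to m_1(\tau)$, (ii) and \eqref{eq:lower} imply (iii). By
\eqref{eq:upper}, (iii) gives convergence of every moment in $L^2$, which
implies (i). The last assertion follows from \eqref{eq:upper} and
\eqref{eq:lower}.
\end{proof}

\begin{remark}
The limiting law can hold with slower rates. Let $N=2^r$, let the fixed
channel be a product state, and let each $S_n$ be a tensor product of $r$
independent Haar elements of $U(2)$. Then $\E|u_m^\dagger u_n|^4=3^{-r}$, so
$\Theta\asymp(4/3)^r=o(N)$ when $L\asymp N$. The Erlang formula holds, while
the variance of the survival probability has exact order $N^{-\log_23}$.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}, independence and isotropy cannot be weakened to
isotropy conditional on the past. Given $C_{n-1}$, choose an orthonormal
eigenbasis $\psi_1,\ldots,\psi_N$, and put $u_n=N^{-1/2}\sum_j\pm\psi_j$ with
independent uniform signs. The conditional mean of $P_n$ is $I/N$. Changing
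the signs only conjugates $C_n$ by a unitary, so the spectrum of $C_n$ is a
function of the spectrum of $C_{n-1}$. Every moment then has variance zero.
\end{remark}

\begin{remark}
We have not determined the optimal constant for $\tau>1$.
Theorems~\ref{thm:main} and~\ref{thm:iid} place it between $v(\tau)$ and
$\tau^2\eur^{-2\tau}/2$, and the ratio of these bounds exceeds $1-1/\tau$.
Our variance lower bounds concern $p=1$ only.
\end{remark}

%-----------------------------------------------------------------------
\section*{Use of generative AI}

The proofs and the text of this paper were produced by Claude, an AI system.

%-----------------------------------------------------------------------
\end{document}
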